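\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ud}{U^\star_{\mathrm{det}}}
\newcommand{\Um}{\tilde U^\star_{\mathrm{MPPI}}}
\newcommand{\Vd}{V_{\mathrm{det}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Second-Order Suboptimality of MPPI Control\\
at a Smooth Nondegenerate Optimum:\\ A Short Proof by Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model predictive path integral (MPPI) control returns a weighted mean of
random input trajectories, which is generally suboptimal even with infinitely
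many samples. A theorem of Homburger, Messerer, Diehl, and Reuter states that
this bias is of second order in the sampling standard deviation. It concerns
smooth, unconstrained, deterministic problems with nonnegative path cost,
quadratic control cost, and a unique, nondegenerate global minimizer. This
letter gives a short proof in any dimension. We compare the weighted density
with its mirror image about the minimizer, after which the inequality
$1-e^{-t}\le t$ and a crude moment bound suffice. In place of smoothness, we
need only that the cost is continuous and that its odd part about the
minimizer is of third order. An example shows that the latter condition cannot
be replaced by the continuous differentiability named in the original
statement.
\end{abstract}

\section{Introduction and Overview}
Model predictive path integral (MPPI) control treats an optimal control
problem (OCP) by simulating random input trajectories and averaging them with
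weights that decay exponentially in their cost \cite{Williams2018}. If the OCP
is deterministic, the noise serves only to explore, and one wants to know how
far it moves the result from the optimum. Homburger, Messerer, Diehl, and
Reuter \cite{Homburger2025} scale the sampling standard deviation by $\beta$
and the temperature by $\beta^2$. For a smooth, unconstrained problem with a
unique, nondegenerate global minimizer, their main theorem gives convergence
as $\beta\to0$ with bias $\mathcal O(\beta^2)$. Their proof quotes
Erd\'elyi's asymptotic series for Laplace integrals \cite{Nemes2013}, divides
two such series, and passes from one to several variables through marginal
densities. Later, Morales, P\'erez-Aros, and Vilches \cite{Morales2026}
obtained the same rate for the same weighted mean by integration by parts.
Theirs is the simplest earlier proof of the rate that we know, but it requires
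a strongly convex cost with a globally Lipschitz Hessian. Recent analyses of
MPPI \cite{Lei2026,Fiedler2026} pursue a different goal, namely convergence
and finite-sample guarantees for possibly nonsmooth costs.

\subsection{Contribution and Outline}
\noindent
We prove both assertions of \cite[Thm.~1]{Homburger2025} without convexity and
without any result on Laplace integrals. The idea is that only the asymmetric
part of a density can move its mean. At distance $\|h\|$ from the minimizer,
this part is a fraction $\mathcal O(\|h\|^3/\beta^2)$ of the density. The bias
is therefore at most a constant times $\beta^{-2}$ times the fourth moment,
and the fourth moment is $\mathcal O(\beta^4)$.

One hypothesis needs care. The statement in \cite{Homburger2025} asks for a
continuously differentiable cost, whereas its proof uses a lemma for real
analytic functions. We prove convergence under the hypotheses as printed. The
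rate is false under those hypotheses alone (Proposition~\ref{prop}). We prove
it whenever, in addition, the odd part of the cost about the minimizer is of
third order. This includes all analytic costs and all costs that are three
times differentiable at the minimizer.

Section~\ref{sec_ocp} states the problem, and Section~\ref{sec_mppi} recalls
its MPPI solution. The proof is in Section~\ref{sec_sub} and is compared with
earlier ones in Section~\ref{sec_alt}. Section~\ref{sec_ex} gives lower
bounds, and Section~\ref{sec_sum} concludes.

\subsection{Notation and Preliminaries}
\noindent
We write $\|\cdot\|$ for the Euclidean norm, $[t]_+:=\max\{t,0\}$, and
$\mathcal N(\mu,\Sigma)$ for the normal distribution with mean $\mu$ and
covariance $\Sigma$. Integrals without a stated domain extend over $\R^n$. The
symbols $\mathcal O$ and $o$ refer to the limits $h\to0$ and
$\beta\downarrow0$. Constants may depend on the OCP, including its initial
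state, but not on $h$ or $\beta$.

\section{Deterministic Optimal Control Problem}\label{sec_ocp}
The setting is that of \cite{Homburger2025}. Fix an initial state
$x_0=\overline x_0$ and let $n:=Nn_u$. An input trajectory
$U=(u_0,\dots,u_{N-1})\in\R^n$ generates the states $x_{k+1}=f(x_k,u_k)$ and
the \emph{path cost}
\[
S(U):=E(x_N)+\sum_{k=0}^{N-1}c(x_k).
\]
With an input perturbation $W\in\R^n$ and a weight $\overline R\succ0$, the
overall cost is
\[
J_{\overline x_0}(U,W):=S(U+W)+\tfrac12U^\top\overline RU .
\]
The deterministic OCP is to minimize $J(U):=J_{\overline x_0}(U,0)$ over
$\R^n$, and $\Vd$ denotes its optimal value.

\begin{assumption}\label{ass1}
The path cost $S$ is continuous and nonnegative. The cost $J$ has a unique
global minimizer $\Ud$, at which the second-order sufficient condition (SOSC)
holds in the form
\begin{equation}\label{eq_sosc}
J(\Ud+h)=\Vd+\tfrac12h^\top Hh+o(\|h\|^2),\quad H\succ0 .
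\end{equation}
\end{assumption}

The hypotheses of \cite[Thm.~1]{Homburger2025} imply Assumption~\ref{ass1}. In
particular, $J_{\overline x_0}$ is assumed there to be nonnegative and
continuously differentiable on $\R^n\times\R^n$, and
$S=J_{\overline x_0}(0,\cdot)$. The next assumption is all the additional
smoothness that we use for the rate.

\begin{assumption}\label{ass2}
$J(\Ud+h)-J(\Ud-h)=\mathcal O(\|h\|^3)$.
\end{assumption}

Since the quadratic term in \eqref{eq_sosc} is even, Assumption~\ref{ass2}
holds whenever the remainder there is $\mathcal O(\|h\|^3)$. By Taylor's
theorem, it suffices that $J$ is three times differentiable at $\Ud$, or that
its Hessian is Lipschitz near $\Ud$.

\section{MPPI Solution Method}\label{sec_mppi}
Let $\lambda>0$ be the temperature and
$\overline\Sigma=\lambda\overline R^{-1}$ the sampling covariance. For
$\beta>0$ and $W\sim\mathcal N(0,\beta^2\overline\Sigma)$, the MPPI solution
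studied in \cite{Homburger2025} is
\[
\Um(\beta):=
\frac{\E\big[W\exp\big(-S(W)/(\lambda\beta^2)\big)\big]}
     {\E\big[\exp\big(-S(W)/(\lambda\beta^2)\big)\big]} .
\]
The expectations are exact, so there is no Monte Carlo error. The density of
$W$ is proportional to $\exp(-W^\top\overline RW/(2\lambda\beta^2))$, and
multiplying by it turns $S$ into $J$ in the exponent. We put $W=\Ud+h$ and
define
\[
F(h):=\frac{J(\Ud+h)-\Vd}{\lambda},\quad
q_\beta(h):=\frac{e^{-F(h)/\beta^2}}{\eta_\beta},
\]
where $\eta_\beta$ normalizes $q_\beta$ to a probability density. With
$\E_\beta$ denoting expectation over $h\sim q_\beta$, the bias is
\begin{equation}\label{eq_bias}
\Um(\beta)-\Ud=\E_\beta[h].
\end{equation}
Because $S\ge0$, the density $q_\beta$ is bounded by a multiple of a normal
density, so all its moments are finite.

\section{Investigation of Suboptimality by Reflection}\label{sec_sub}
Lemma~\ref{lem} bounds the width of $q_\beta$. Thm.~\ref{thm} then bounds the
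bias, and Corollary~\ref{cor} carries the result over to the cost.

\begin{lemma}[Moment bound]\label{lem}
Under Assumption~\ref{ass1}, for every $p>0$ there is a constant $C_p$ such
that $\E_\beta\|h\|^p\le C_p\beta^p$ for all sufficiently small $\beta>0$.
\end{lemma}
\begin{proof}
The quotient $F(h)/\|h\|^2$ is continuous and positive for $h\ne0$. It is
bounded away from zero near the origin by \eqref{eq_sosc}, for large $\|h\|$
by $J(U)\ge\frac12U^\top\overline RU$, and in between by compactness. By
\eqref{eq_sosc} it is also bounded above near the origin. So there are
$a,b,r>0$ with
\begin{equation}\label{eq_ab}
\begin{aligned}
F(h)&\ge a\|h\|^2 &&\text{for all } h,\\
F(h)&\le b\|h\|^2 &&\text{for } \|h\|\le r .
\end{aligned}
\end{equation}
For $\beta\le r$, the substitution $h=\beta z$ gives
\begin{align*}
\E_\beta\|h\|^p
&=\beta^p\,\frac{\int\|z\|^pe^{-F(\beta z)/\beta^2}\dd z}
                {\int e^{-F(\beta z)/\beta^2}\dd z}\\
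&\le\beta^p\,\frac{\int\|z\|^pe^{-a\|z\|^2}\dd z}
                  {\int_{\|z\|\le1}e^{-b}\dd z}=:C_p\beta^p .\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm}
Under Assumption~\ref{ass1},
\begin{equation}\label{eq_limit}
\lim_{\beta\to0}\Um(\beta)=\Ud .
\end{equation}
If Assumption~\ref{ass2} holds as well, then
\begin{equation}\label{eq_rate}
\|\Um(\beta)-\Ud\|=\mathcal O(\beta^2).
\end{equation}
\end{theorem}
\begin{proof}
The \textbf{limit} follows from \eqref{eq_bias} and Lemma~\ref{lem} with
$p=1$.

For the \textbf{rate}, choose $K,\rho>0$ with $F(-h)-F(h)\le K\|h\|^3$ for
$\|h\|\le\rho$, and let $\beta^2\le K\rho^3$. Then, for every $h\in\R^n$,
\begin{equation}\label{eq_key}
q_\beta(h)-q_\beta(-h)\le\frac{K\|h\|^3}{\beta^2}\,q_\beta(h).
\end{equation}
Indeed, for $\|h\|\le\rho$ this follows from $1-e^{-t}\le t$ with
$t=(F(-h)-F(h))/\beta^2$, and for $\|h\|>\rho$ the right-hand side is at least
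$q_\beta(h)$. Now write
\[
q_\beta(h)=\min\{q_\beta(h),q_\beta(-h)\}+[q_\beta(h)-q_\beta(-h)]_+ .
\]
The first term is even in $h$ and contributes nothing to the mean. Hence
\eqref{eq_key} and Lemma~\ref{lem} give, for small $\beta$,
\begin{align*}
\|\E_\beta[h]\|
&=\Big\|\int h\,[q_\beta(h)-q_\beta(-h)]_+\dd h\Big\|\\
&\le\frac{K}{\beta^2}\,\E_\beta\|h\|^4\le KC_4\,\beta^2 .\qedhere
\end{align*}
\end{proof}

\begin{corollary}\label{cor}
Under Assumptions~\ref{ass1} and~\ref{ass2},
\[
J(\Um(\beta))-\Vd=\mathcal O(\beta^4).
\]
\end{corollary}
\begin{proof}
The left-hand side is $\lambda F(\E_\beta[h])$. For small $\beta$, it lies
between $0$ and $\lambda b\|\E_\beta[h]\|^2$ by \eqref{eq_ab}, and
\eqref{eq_rate} applies.
\end{proof}

\begin{remark}\label{rem}
Suppose that Assumption~\ref{ass1} holds and that
$F(-h)-F(h)\le K\|h\|^s$ near the origin, with $K>0$ and $s\ge2$. The proof of
Thm.~\ref{thm}, with $s$ in place of $3$, bounds the bias by
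$KC_{s+1}\beta^{s-1}$ for small $\beta$. By \eqref{eq_sosc}, the choice $s=2$
is admissible with every $K>0$. Assumption~\ref{ass1} alone therefore gives a
bias of $o(\beta)$.
\end{remark}

\section{Alternatives and Proof Effort}\label{sec_alt}
\textbf{Laplace expansions} are the classical route to \eqref{eq_rate}. They
are standard for posterior means \cite{Tierney1986}, have nonasymptotic
refinements \cite{Katsevich2023}, and are quoted for sampling-based
optimization in \cite{Homburger2025,Dragomir2026}. A self-contained proof of
this kind isolates a neighborhood of the minimizer, estimates the tails,
replaces the integrand by a Gaussian with a controlled error, and divides the
results for numerator and denominator. From this method we keep the rescaling
in Lemma~\ref{lem} and the principle that odd integrands cancel. However, we
approximate neither the density nor any integral. No tail estimate is needed
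because \eqref{eq_key} is trivial away from the minimizer. No quotient is
expanded because $q_\beta$ and its mirror image have the same normalization.
The scalar and multivariate cases are one argument.

\textbf{Integration by parts} is used in \cite[Thm.~4.1]{Morales2026}. That
proof establishes $\E_\beta[\nabla F]=0$, linearizes $\nabla F$, inverts the
Hessian, and bounds the second moment using the divergence theorem and the
Brascamp--Lieb inequality. Its strong convexity hypothesis excludes costs with
a second local minimum, which \cite[Thm.~1]{Homburger2025} allows.
Section~\ref{sec_sub} covers such costs and never differentiates $F$. Both
earlier approaches do give information that ours does not. Expansions identify
the coefficient of $\beta^2$, and the bound in \cite{Morales2026} holds for
every $\beta$ with a constant linear in $n$. Our constant $KC_4$ is crude and
can grow rapidly with $n$.

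\textbf{Concentration arguments} give limits such as \eqref{eq_limit} under
much weaker local regularity
\cite{Tibshirani2025,Fornasier2024,Lei2026,Fiedler2026}. A bound on the width
of $q_\beta$ alone cannot give \eqref{eq_rate}, since $\E_\beta\|h\|$ is
proportional to $\beta$ already for a quadratic cost.

\textbf{Reflection} is itself an old device and underlies antithetic sampling
\cite{Hammersley1956}. The closest use that we know is by Pozza, Durante, and
Szabo \cite{Pozza2024}, who write a posterior density as its symmetrization
about a point times a skewing factor, in order to improve symmetric
approximations. The evenness of $\min\{q_\beta(h),q_\beta(-h)\}$ is the
detailed balance relation of the Metropolis rule \cite{Metropolis1953} for the
move $h\mapsto-h$. Our contribution is to combine this symmetry with the
global inequality \eqref{eq_key} to bound the bias.

\section{Analytical Examples}\label{sec_ex}
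One family of problems shows that Assumption~\ref{ass2} cannot be dropped and
that the orders above are attained. Take $N=n_u=1$, the dynamics $x^+=x+u$,
$\overline x_0=0$, and $\overline R=\lambda=1$. Let $c=0$ and $E(x)=[x]_+^s$
with $2<s\le3$. Then
\begin{equation}\label{eq_ex}
J_{\overline x_0}(u,w)=[u+w]_+^s+\tfrac12u^2
\end{equation}
is nonnegative and twice continuously differentiable. The cost $J$ has the
unique minimizer $\Ud=0$, with $\Vd=0$ and $J''(0)=1$. Thus
Assumption~\ref{ass1} and all printed hypotheses of
\cite[Thm.~1]{Homburger2025} hold.

\begin{proposition}\label{prop}
For the problem \eqref{eq_ex} and $0<\beta\le1$,
\[
\Um(\beta)\le-\frac{\beta^{s-1}}{9},\qquad
J(\Um(\beta))\ge\frac{\beta^{2s-2}}{162}.
\]
\end{proposition}
\begin{proof}
Put $\tau:=\beta^{s-2}\in(0,1]$. Substituting $h=\beta z$ in \eqref{eq_bias}
and pairing $z$ with $-z$ in the numerator gives
\[
-\Um(\beta)=\beta\,
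\frac{\int_0^\infty ze^{-z^2/2}\big(1-e^{-\tau z^s}\big)\dd z}
     {\int_{\R}e^{-z^2/2-\tau[z]_+^s}\dd z}.
\]
The denominator is at most $\sqrt{2\pi}$. The integrand in the numerator is
nonnegative, and $1-e^{-\tau z^s}\ge1-e^{-\tau}\ge\tau/2$ for $z\ge1$. The
numerator is therefore at least
$\frac\tau2\int_1^\infty ze^{-z^2/2}\dd z=\tau/(2\sqrt e)$. Since
$2\sqrt{2\pi e}<9$, the first claim follows. The second follows from
$J(u)\ge u^2/2$.
\end{proof}

Together with Remark~\ref{rem}, this shows that the bias has exact order
$\beta^{s-1}$.

\noindent
A) For $2<s<3$, the rate \eqref{eq_rate} fails. For instance, $s=5/2$ gives a
bias of order $\beta^{3/2}$. As $s$ may be arbitrarily close to $2$, the
printed hypotheses imply no rate $\mathcal O(\beta^{1+\varepsilon})$ with
$\varepsilon>0$. The rate in \cite[Thm.~1]{Homburger2025} must therefore be
read with additional smoothness, as its original proof suggests.

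\noindent
B) For $s=3$, both of our assumptions hold. Hence the exponents $2$ in
Thm.~\ref{thm} and $4$ in Corollary~\ref{cor} cannot be improved.

\section{Summary}\label{sec_sum}
For an unconstrained deterministic OCP with continuous, nonnegative path cost,
quadratic control cost, and a unique global minimizer satisfying SOSC, one
moment bound shows that the exact MPPI solution converges to the optimum. If
the odd part of the cost about the minimizer is of third order, one reflection
then gives a bias of $\mathcal O(\beta^2)$ and an excess cost of
$\mathcal O(\beta^4)$. Without this condition, both rates can fail even for
twice continuously differentiable costs.

\end{document}
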